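# Extremes of Information Combining With Quantum Side Information at Nodes of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** When independent bits with classical side information are added, the sum has the least entropy for binary symmetric channels, however many summands there are. For two bits with quantum side information, Hirche and Reeb conjectured that the worst case is either classical or the dual of a classical channel. We study the exponential rates that govern many summands, and find that the worst case is of neither kind.

Our main result concerns inputs in $\mathbb Z_q$ and side information of arbitrary finite dimension. The optimal tradeoff between the rates at check nodes and at variable nodes is given exactly by the ground-state energy of a quantum clock chain. For bits this is the transverse-field Ising chain, and the tradeoff is an elliptic integral.

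We then fix the conditional von Neumann entropy $H$ of summands modulo a prime $p$. As $H$ and $\ln p-H$ tend to infinity, the slowest possible exponential rate of approach to uniformity is $(2+o(1))e^{2H}/p^2$ per summand. The constant is $2\pi/e$ for classical side information and $\pi e/4$ for its duals. The conjecture for two summands is not settled here.

## I. Introduction

Decoders for LDPC and polar codes are built from two operations. A *check node* infers the sum of independent, noisily observed symbols. A *variable node* infers one symbol from several observations. For bits with classical side information, Mrs. Gerber's Lemma [1] identifies the binary symmetric channel (BSC) as extremal, and it remains so at nodes of every degree [2], [3].

Hirche and Reeb [4] showed that quantum side information can violate the classical bound. The reason is channel duality [5], which exchanges the two kinds of node and maps the BSC to a pure-state channel. They conjectured that for two bits this is the only correction: the optimal lower bound should be the minimum of the classical bound and its dual. They also asked about non-binary inputs.

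We ask how far this picture extends to more summands. At a variable node of large degree, the entropy is governed by the overlaps $\operatorname{tr}\sqrt{\rho_x}\sqrt{\rho_y}$ that appear in the concavity bound of [4]. At a check node it is governed by the biases of the pretty good measurement. We prove three statements.

1. For every $q$, the supremum of any nonnegative linear combination of overlaps and biases is determined by the ground-state energy of a nearest-neighbour spin chain (Theorem V.2).
2. For bits, this gives the optimal lower bound on the collision entropy of a sum in terms of the overlaps of its summands. It lies strictly below both the classical bound and its dual whenever all overlaps are in $(0,1)$ (Corollary V.3).
3. For prime $p$ and von Neumann entropies far from $0$ and $\ln p$, we determine the optimal check-node exponent asymptotically (Theorem VII.1).

Nearly optimal side information is obtained by giving the observer one half of a ground state.

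### A. Earlier work on extremal channels

Hirche, Guan and Tomamichel [6] proved exact combining identities for bits at Rényi orders $2$ and $1/2$. These are the binary case of the product rules (5) below. Our question is how the two orders constrain each other.

For real-valued summands, De Palma [7] proved that the entropy power inequality keeps its classical constant under quantum conditioning. Theorem VII.1 shows that the constant does change for the approach to uniformity modulo $p$.

The error of the pretty good measurement at a given capacity also enters the bounds on binary codes of Alrabiah and Guruswami [8], where noncommuting outputs outperform classical ones. Constants like ours occur in linear programming bounds. The constant $1/\pi$ was conjectured for sphere packings in [9]. To our recollection this has since been proved, and $\frac12-\frac1\pi$ has appeared as a distance bound for binary codes of rate one half. We use none of these results and claim no bound on codes or packings.

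Our tools are finitely correlated states [10], the trace inequality of Kennedy, Lieb and Shastry [11], and Stam's heat-flow method [12], which is used with quantum conditioning in [7].

## II. Preliminaries

Logarithms are natural, Hilbert spaces are finite-dimensional, and inverses are taken on supports. We write $\langle A,B\rangle=\operatorname{tr}A^*B$ and $\omega=e^{2\pi i/q}$. On $\mathbb C^q$ let $S|x\rangle=|x+1\rangle$ and $C|x\rangle=\omega^x|x\rangle$.

A *source* $W$ is a classical-quantum state $\sum_{x\in\mathbb Z_q}|x\rangle\langle x|\otimes\rho_x$ on $XB$. The $\rho_x$ include the prior probabilities, which need not be uniform. Put
$$H(W)=H(X|B),\qquad I(W)=\ln q-H(W),\qquad \sigma=\sum_x\rho_x,\qquad \hat\rho_m=\sum_x\omega^{mx}\rho_x .$$
The source is *classical* if the $\rho_x$ commute. Its *overlaps* and *biases* are
$$f_a=\sum_x\operatorname{tr}\sqrt{\rho_x}\sqrt{\rho_{x+a}},\qquad g_m=\big\|\sigma^{-1/4}\hat\rho_m\sigma^{-1/4}\big\|_2^2 .\tag{1}$$
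The quantities $H$, $f_a$ and $g_m$ are affine under *flagged mixtures*, that is, weighted direct sums of sources.

The pretty good measurement produces a guess $\hat X$ with the symmetric joint law
$$P(x,y)=\operatorname{tr}\rho_x\sigma^{-1/2}\rho_y\sigma^{-1/2},\qquad\text{so that}\qquad g_m=\mathbb E\cos\frac{2\pi m(X-\hat X)}q .\tag{2}$$
The collision entropy is $H_2(X|B)=-\ln\Pr[\hat X=X]$. We have
$$\ln q-\ln\sum_m g_m=H_2(X|B)\le H(X|B)\le\ln\sum_a f_a .\tag{3}$$
The equality follows from (2), and the first inequality is monotonicity of the sandwiched Rényi divergence in its order [13]. The second inequality is the concavity bound of [4, Section V].

Define $\mathcal M_{s,\tau}(Z)=s\tau Z+(1-s)Z\tau$ and the probability density $w(s)=1/(\pi\sqrt{s(1-s)})$ on $(0,1)$. For $u,v>0$,
$$\int_0^1\frac{ds}{su+(1-s)v}=\frac{\ln u-\ln v}{u-v},\qquad\int_0^1\frac{w(s)\,ds}{su+(1-s)v}=\frac1{\sqrt{uv}} .\tag{4}$$
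The second identity gives
$$g_m=\int_0^1 w(s)\sup_Z\big[2\operatorname{Re}\langle Z,\hat\rho_m\rangle-\langle Z,\mathcal M_{s,\sigma}Z\rangle\big]\,ds .$$
This is subadditive in the pair $(\hat\rho_m,\sigma)$. Hence revealing an additional classical variable cannot decrease $g_m$.

## III. Information combining with many summands

For independent sources, $W_1\boxtimes W_2$ denotes $X_1+X_2$ with side information $B_1B_2$. Likewise $W_1\circledast W_2$ denotes $X_1$ with side information $(X_1-X_2,B_1B_2)$. Substitution in (1) gives
$$g_m(W_1\boxtimes W_2)=g_m(W_1)g_m(W_2),\qquad f_a(W_1\circledast W_2)=f_a(W_1)f_a(W_2).\tag{5}$$

### A. Duality

We use the following explicit form of the dual [4], [5]:
$$\rho_z^\perp=\frac1q\,C^z\,\Omega\,C^{-z},\qquad\Omega=\sum_{x,y}|x\rangle\langle y|\otimes\sqrt{\rho_x}\sqrt{\rho_y}.$$
Here $\Omega$ has the same nonzero spectrum as $\sigma$, and
$$\sigma^\perp=\sum_x|x\rangle\langle x|\otimes\rho_x,\qquad\hat\rho_m^\perp=\sum_x|x\rangle\langle x+m|\otimes\sqrt{\rho_x}\sqrt{\rho_{x+m}} .$$
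It follows that
$$H(W^\perp)=\ln q-H(W),\qquad g_m(W^\perp)=f_m(W).\tag{6}$$
If $W$ is classical, then $W^\perp$ is a flagged mixture of pure-state channels. Computing the inner products of their outputs gives $f_a(W^\perp)=g_a(W)$ as well.

### B. Rates at nodes of large degree

Let $\bar W$ be the source obtained by multiplying $X$ by a uniformly random sign, which is revealed. It has the same entropy, overlaps and biases as $W$.

**Proposition III.1 (Overlaps and biases are the rates).** *For all sources,*
$$I(W_1\boxtimes\cdots\boxtimes W_k)\le\sum_{m\ne0}\prod_i g_m(W_i),\qquad H(W_1\circledast\cdots\circledast W_k)\le\sum_{a\ne0}\prod_i f_a(W_i).$$
*Moreover, as $k\to\infty$,*
$$I(\bar W^{\boxtimes k})^{1/k}\to\max_{m\ne0}g_m(W),\qquad H(\bar W^{\circledast k})^{1/k}\to\max_{a\ne0}f_a(W).$$

*Proof.* The inequalities follow from (3), (5) and $f_0=g_0=1$.

For the limits, consider any source, with state $\rho$. Put $\tau=\mathbb 1\otimes\sigma/q$ and $\|A\|_\tau^2=\int_0^\infty\operatorname{tr}A^*(\tau+r)^{-1}A(\tau+r)^{-1}dr$. Taylor's formula and $\rho\le q\tau$ give
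$$I=D(\rho\|\tau)=\int_0^1(1-t)\|\rho-\tau\|^2_{t\rho+(1-t)\tau}\,dt\ge\frac1{2q}\|\rho-\tau\|_\tau^2=\frac1{2q}\sum_{m\neq0}\|\hat\rho_m\|_\sigma^2 .$$

Fix $m\ne0$ with $g_m>0$, and let $\lambda_i$ be the eigenvalues of $\sigma$. Let $Y$ take the value $\frac12\ln(\lambda_i/\lambda_j)$ with probability $|(\hat\rho_m)_{ij}|^2/(g_m\sqrt{\lambda_i\lambda_j})$. Then
$$\|\hat\rho_m\|_\sigma^2=g_m\,\mathbb E\frac Y{\sinh Y}\ge g_m\,e^{-\mathbb E|Y|}.$$
For $\bar W^{\boxtimes k}$, the variable $Y$ is a sum of $k$ i.i.d. bounded terms. These are symmetric because $\hat\rho_{-m}=\hat\rho_m^*$. Thus $\mathbb E|Y|=O(\sqrt k)$, which proves the first limit.

For the second limit, apply the same estimate to the dual of $\bar W^{\circledast k}$ and use (6). For a dual source, $Y=\frac12\ln(\lambda/\mu)$, where $(\lambda,e)$ and $(\mu,e')$ run over eigenpairs of $\rho_x$ and $\rho_{x+m}$, with weights $\sqrt{\lambda\mu}\,|\langle e|e'\rangle|^2/f_m$. This variable is additive under $\circledast$ and symmetric for $\bar W$. ∎

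## IV. Bounds for classical side information and their duals

For bits write $f=f_1$ and $g=g_1$. A classical source with posterior bias $\theta$ has $g=\mathbb E\theta^2$ and $f=\mathbb E\sqrt{1-\theta^2}$. Jensen's inequality and duality give
$$g\le1-f^2\quad\text{(classical)},\qquad g\le\sqrt{1-f}\quad\text{(dual of classical)},\tag{7}$$
with equality for the BSC and its dual.

For a prime alphabet size $p$, the symbol $o(1)$ will denote a quantity that vanishes as $\min\{H,\ln p-H\}\to\infty$, uniformly in the source. Multiplying $X$ by a unit permutes the nonzero indices of $f_a$ and $g_m$. Bounds for index $1$ therefore apply to every nonzero index.

**Lemma IV.1 (Discrete Stam inequality).** *A classical source on $\mathbb Z_p$ with $H(W)\le H$ satisfies $1-f_1\ge(\pi e/4-o(1))e^{-2H}$.*

*Proof.* Let $V$ have no side information and probabilities proportional to $\sin^2(\pi x/p)$, so that $f_1(V)=\cos(\pi/p)$. Replacing $W$ by $W\circledast V$ does not increase the entropy, and it changes $f_1$ by $O(p^{-2})=o(e^{-2H})$. Each posterior law $P$ now vanishes somewhere on the cycle, so we may regard it as a law on $\mathbb Z$.

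Let $v$ be the piecewise linear interpolation of $\sqrt P$, and let $D=\sum_x(\sqrt{P(x+1)}-\sqrt{P(x)})^2$. Then $\int v'^2=D$ and $N:=\int v^2=1-D/6$. The second derivative of $-u^2\ln u^2$ is at least $-6$ on $(0,1]$, so
$$-\int v^2\ln v^2\le H(P)+D/2 .$$
The logarithmic Sobolev inequality [14, Theorem 8.14] states that, for all $b>0$,
$$\frac{b^2}\pi\int v'^2\ge\int v^2\ln\frac{v^2}N+(1+\ln b)N .$$
Taking $\ln b=H-\frac12$ and using $N\le1$, we obtain
$$\Big(\frac{e^{2H}}{\pi e}+O(H)\Big)D\ge\frac12+H-H(P).$$
Average over the side information and use $\mathbb ED=2(1-f_1)$. ∎

To attain this bound, take $P(x)\propto\Phi(x/\ell)^2$, where $\Phi^2$ is a smooth, compactly supported approximation of the standard Gaussian density. For $\ell$ and $p/\ell$ large, Riemann sums give, to any prescribed relative accuracy,
$$e^{2H(P)}\approx2\pi e\,\ell^2,\qquad1-f_1\approx\frac1{8\ell^2},\qquad1-g_1\approx\frac{4\pi^2\ell^2}{p^2}.\tag{8}$$

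## V. Optimal bounds from spin chains

Consider $n$ spins of dimension $q$, with operators $S_j$ and $C_j$ at site $j$. We fix the boundary by setting $C_0=C_{n+1}=\mathbb 1$, and write $\operatorname{Re}U=(U+U^*)/2$. We first turn an arbitrary state of the chain into a source.

**Lemma V.1 (Cutting a chain).** *For every unit vector $\Psi\in(\mathbb C^q)^{\otimes n}$ there is a source $W$ such that, for all $a$ and $m$,*
$$1-f_a(W)\le\frac1n\sum_{j=1}^n\big(1-\operatorname{Re}\langle S_j^a\rangle_\Psi\big),\qquad1-g_m(W)\le\frac1n\sum_{j=0}^n\big(1-\operatorname{Re}\langle C_j^mC_{j+1}^{-m}\rangle_\Psi\big).$$

*Proof.* Fix a site $j$. Arrange the amplitudes of $\Psi$ with $x_j=x$ in a matrix $M_x$, whose rows are indexed by the spins to the left of $j$ and whose columns by those to the right. Define two sources
$$L_j=(M_xM_x^*)_x,\qquad R_j=(M_x^*M_x)_x .$$
We take $W$ to be the uniform flagged mixture of these $2n$ sources.

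*Sites.* Any matrix can be written as $M=|M^*|^{1/2}U|M|^{1/2}$ with a partial isometry $U$. The Cauchy–Schwarz inequality therefore gives [11]
$$|\operatorname{tr}M^*N|\le\big(\operatorname{tr}|M||N|\big)^{1/2}\big(\operatorname{tr}|M^*||N^*|\big)^{1/2}.$$
Since $\langle S_j^a\rangle=\sum_x\operatorname{tr}M_{x+a}^*M_x$, it follows that
$$|\langle S_j^a\rangle|\le\tfrac12\big(f_a(L_j)+f_a(R_j)\big).\tag{9}$$

*Bonds.* For $1\le j<n$, view $\Psi$ as a matrix $M$ with rows indexed by spins $1,\dots,j$ and columns by the remaining spins. Write $M=U\Lambda V^*$, with isometries $U,V$ and a positive diagonal matrix $\Lambda$. Set
$$A=\Lambda^{1/2}U^*C_j^mU\Lambda^{1/2},\qquad A'=\Lambda^{1/2}V^*C_{j+1}^mV\Lambda^{1/2}.$$
Then $\langle C_j^mC_{j+1}^{-m}\rangle=\operatorname{tr}M^*C_j^mMC_{j+1}^{-m}=\langle A',A\rangle$.

The source $R_j$ has $\sigma=M^*M$ and $\hat\rho_m=M^*C_j^mM$, so $g_m(R_j)=\|A\|_2^2$. In the same way $g_m(L_{j+1})=\|A'\|_2^2$. Hence
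$$|\langle C_j^mC_{j+1}^{-m}\rangle|\le\tfrac12\big(g_m(R_j)+g_m(L_{j+1})\big).\tag{10}$$

The source $L_1$ has no side information, so $|\langle C_1^m\rangle|=\sqrt{g_m(L_1)}\le\frac12(1+g_m(L_1))$. The same holds for $R_n$ at the other end. Summing (9), (10) and these two boundary inequalities proves the lemma. ∎

**Theorem V.2 (Optimal tradeoff between variable and check nodes).** *Let $q\ge2$ and $\alpha_a,\beta_m\ge0$. Let $E_n$ be the smallest eigenvalue of*
$$\mathcal H_n=\sum_{j=1}^n\sum_a\alpha_a\big(\mathbb 1-\operatorname{Re}S_j^a\big)+\sum_{j=0}^n\sum_m\beta_m\big(\mathbb 1-\operatorname{Re}C_j^mC_{j+1}^{-m}\big).$$
*Then, with the infimum taken over all sources on $\mathbb Z_q$,*
$$\inf_W\Big[\sum_a\alpha_a\big(1-f_a(W)\big)+\sum_m\beta_m\big(1-g_m(W)\big)\Big]=\lim_{n\to\infty}\frac{E_n}n .$$

*Proof.* Call the bracket $F(W)$. Lemma V.1, applied to a ground state, gives $\inf F\le E_n/n$ for every $n$.

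For the converse, we build a state of the chain by applying the pretty good measurement repeatedly. Given $W$, restrict to the support of $\sigma$ and put $A_x=\sqrt{\rho_x}\,\sigma^{-1/2}$. Then
$$\sum_xA_x^*A_x=\mathbb 1,\qquad\sum_xA_x\sigma A_x^*=\sigma .\tag{11}$$
The Gram matrix
$$\langle x_1\dots x_n|\Gamma|y_1\dots y_n\rangle=\operatorname{tr}\big[A_{x_n}\cdots A_{x_1}\,\sigma\,A_{y_1}^*\cdots A_{y_n}^*\big]$$
is therefore a density matrix. By (11), tracing out spins at either end leaves a state of the same form.

Every one-site marginal has entries $\operatorname{tr}A_x\sigma A_y^*=\operatorname{tr}\sqrt{\rho_x}\sqrt{\rho_y}$, so $\langle S_j^a\rangle_\Gamma=f_a$. The marginal of two neighbouring sites has diagonal entries $\operatorname{tr}A_y\rho_xA_y^*=P(x,y)$. By (2), this gives $\langle C_j^mC_{j+1}^{-m}\rangle_\Gamma=g_m$ for $1\le j<n$. Accounting for the two boundary bonds,
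$$E_n\le\operatorname{tr}\Gamma\mathcal H_n\le nF(W)+4\sum_m\beta_m .$$
Thus $\limsup_n E_n/n\le\inf F$. ∎

The achievable vectors $(f_a,g_m)$ form a convex set. By separation, the theorem determines which simultaneous lower bounds on overlaps and biases can be met up to arbitrarily small error. By Proposition III.1, it thereby determines how slowly the two kinds of node can converge on the same source.

### A. Binary inputs

Define
$$\mathcal E(\lambda)=\frac1\pi\int_0^\pi\sqrt{1+\lambda^2+2\lambda\cos t}\;dt,\qquad\phi(f)=\inf_{\lambda\ge0}\big[\mathcal E(\lambda)-\lambda f\big].$$

**Corollary V.3 (Optimal bound for bits in terms of overlaps).** *Let $k\ge1$ independent binary sources have overlaps $f^{(1)},\dots,f^{(k)}\in(0,1)$. Then*
$$H(X_1+\dots+X_k|B_1\dots B_k)\ge H_2(X_1+\dots+X_k|B_1\dots B_k)\ge\ln2-\ln\Big(1+\prod_i\phi(f^{(i)})\Big).$$
*The right-hand side is the infimum of $H_2$ at these overlaps. Furthermore,*
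$$\phi(f)>\max\{1-f^2,\sqrt{1-f}\}\qquad\text{for all }0<f<1 .$$

*Proof.* The ground-state energy per site of the Ising chain $-\sum_j(\lambda S_j+C_jC_{j+1})$ tends to $-\mathcal E(\lambda)$ [15]. Theorem V.2 gives
$$\sup_W\,(\lambda f+g)=\mathcal E(\lambda).\tag{12}$$
The supremum of $g$ at fixed $f$ is concave in $f$. It is also nonincreasing, as one sees by mixing in a perfect source, which has $(f,g)=(0,1)$. Hence it equals $\phi$ on $(0,1)$, where the infimum over $\lambda$ is attained. The entropy bound and its optimality follow from (3) and (5).

For $0<\lambda\le1$, Parseval's identity for $(1+\lambda z)^{1/2}$ gives
$$\mathcal E(\lambda)=\sum_{j\ge0}\binom{1/2}{j}^2\lambda^{2j}>1+\frac{\lambda^2}4 .$$
For $\lambda\ge1$ we get $\mathcal E(\lambda)=\lambda\mathcal E(1/\lambda)>\lambda+1/(4\lambda)$, which is at least $1+\lambda^2/4$ when $\lambda\le2$.

The maximum of $\lambda f+1-f^2$ over $[0,1]$ is $1+\lambda^2/4$ for $\lambda\le2$ and $\lambda$ for $\lambda\ge2$. It is thus strictly below $\mathcal E(\lambda)$ for every $\lambda>0$. The symmetry $\mathcal E(\lambda)=\lambda\mathcal E(1/\lambda)$ gives the same conclusion for the second curve in (7). If the minimizing $\lambda$ is $0$, then $\phi(f)=1$ and the claim is immediate. ∎

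**Remark V.4.** At the critical point $\lambda=1$, (12) reads $\sup(f+g)=4/\pi$. In any fixed dimension the supremum is an algebraic number, by the Tarski–Seidenberg theorem. So no fixed dimension attains $4/\pi$.

**Remark V.5.** By (6), the equal flagged mixture of $W$ and $W^\perp$ has entropy $\frac12\ln2$ and bias $(f+g)/2$. This bias can approach $2/\pi\approx0.637$. The BSC and the pure-state channel of the same entropy have biases $0.608$ and $0.626$, to three digits. By Proposition III.1, the direct extension of the conjecture in [4] to $k$ summands fails for large $k$.

## VI. A bound on the conditional entropy

To replace overlaps by von Neumann entropies, we need a sharp relation between the entropy and the error of the pretty good measurement.

**Theorem VI.1 (Entropy and the pretty good guess).** *Let $X$ take finitely many integer values, let $\hat X$ be the pretty good guess from $B$, and put $\Delta^2=\mathbb E(X-\hat X)^2$. Then*
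$$e^{H(X|B)}\le\pi\,\big(\Delta+1/\sqrt6\big).$$
*For classical $B$, the factor $\pi$ can be replaced by $\sqrt{\pi e}$.*

*Proof.* Restrict to the support of $\sigma$. Let $Y_t$ be $X$ plus independent Gaussian noise of variance $t$, whose density we call $\varphi_t$. Put
$$\sigma_t(y)=\sum_x\varphi_t(y-x)\rho_x,\qquad h(t)=h(Y_t|B)=-\int\operatorname{tr}\sigma_t\ln\sigma_t\,dy-H(\sigma).$$
The matrix $\sigma_t(y)$ is positive definite with $\|\ln\sigma_t(y)\|=O(1+y^2)$, and its derivatives have Gaussian decay. We may therefore differentiate under the integral and integrate by parts. The heat equation and the first identity in (4) give
$$h'(t)=\frac12\int_0^1J_s\,ds,\qquad J_s=\int\big\langle\partial_y\sigma_t,\ \mathcal M_{s,\sigma_t(y)}^{-1}\partial_y\sigma_t\big\rangle\,dy .$$

Let $M=\sum_xx\rho_x$, and define
$$Z=\mathcal M_{s,\sigma}^{-1}M,\qquad V_s=\mathbb EX^2-\langle M,Z\rangle,\qquad T(y)=y\mathbb 1-Z .$$
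Direct integration shows that
$$\int\langle T,\partial_y\sigma_t\rangle\,dy=-1,\qquad\int\langle T,\mathcal M_{s,\sigma_t(y)}T\rangle\,dy=V_s+t .$$
Thus $V_s\ge0$, and the Cauchy–Schwarz inequality gives $J_s\ge1/(V_s+t)$.

Integrate from $t$ to $t'$, use $h(t')\le\frac12\ln[2\pi e(t'+\mathbb EX^2)]$, and let $t'\to\infty$. The result is
$$h(t)\le\frac12\int_0^1\ln\big[2\pi e(V_s+t)\big]\,ds .\tag{13}$$

By the second identity in (4) and the symmetry of $P(x,y)$,
$$\int_0^1 w(s)V_s\,ds=\mathbb EX^2-\mathbb EX\hat X=\Delta^2/2 .$$
Also $\int_0^1\ln w\,ds=1-\ln\pi$. Jensen's inequality for the function $w(s)(V_s+t)$ therefore turns (13) into
$$e^{2h(t)}\le\pi^2(\Delta^2+2t).$$
For classical $B$ we have $V_s=\Delta^2/2$ for all $s$, and (13) gives $\pi e$ in place of $\pi^2$.

Finally, the chain rule gives $H(X|B)\le h(t)-\frac12\ln(2\pi et)+H(X|Y_t)$. With $U$ independent and uniform on $[-\frac12,\frac12]$,
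$$H(X|Y_t)=h(X+U|Y_t)\le\tfrac12\ln\big[2\pi e(t+\tfrac1{12})\big].$$
Hence $e^{2H(X|B)}\le\pi^2(\Delta^2+2t)(1+\frac1{12t})$. The infimum over $t>0$ is $\pi^2(\Delta+1/\sqrt6)^2$. ∎

## VII. Application to large prime alphabets

**Theorem VII.1 (Optimal check-node exponent).** *For prime $p$ and $\min\{H,\ln p-H\}\to\infty$,*
$$\inf_{W:\,H(W)\ge H}\Big(1-\max_{m\ne0}g_m(W)\Big)=(c+o(1))\,\frac{e^{2H}}{p^2},$$
*where $c$ depends on the class of sources as follows.*

| Class of sources | $c$ |
|---|---|
| classical | $2\pi/e\approx2.311$ |
| duals of classical | $\pi e/4\approx2.135$ |
| all | $2$ |

*Consequently, for every $\varepsilon>0$ there is a $K$ with the following property. If the sources are independent, $H(X_i|B_i)\ge H_i$, and $K\le H_i\le\ln p-K$, then*
$$\ln p-H(X_1+\dots+X_k|B_1\dots B_k)\le(p-1)\exp\Big(-(2-\varepsilon)\sum_i\frac{e^{2H_i}}{p^2}\Big).\tag{14}$$
*For each $H$ in this range, (14) with $2+\varepsilon$ in place of $2-\varepsilon$ fails for $k$ copies of some source, with all $H_i=H$, once $k$ is large.*

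*Proof.* Write $\delta=e^{2H}/p^2$.

*Lower bounds.* It suffices to treat $m=1$, and we may assume $1-g_1\le3\delta$. Let $d$ be the cyclic distance between $X$ and $\hat X$. Since $1-\cos(2\pi d/p)\ge8d^2/p^2$, equation (2) gives $\mathbb Ed\le p\sqrt\delta$.

Divide the cycle into $N=\lceil\delta^{-1/4}\rceil$ arcs of nearly equal length. Rotate them by an independent uniform shift $U$, and let $A$ be the index of the arc containing $X$. The guess $\hat X$ lies in another arc with probability at most $N\,\mathbb Ed/p\le N\sqrt\delta$. Data processing and Fano's inequality give $H(A|BU)=o(1)$.

Now reveal $U$ and $A$. The entropy remains at least $H-o(1)$, and $g_1$ does not decrease. The new pretty good guess always lies in the same arc as $X$. Let $\Delta$ be its root mean square error, with positions inside an arc regarded as integers. Arcs have length $o(p)$, so (2) gives
$$1-g_1(W)\ge(1-o(1))\,\frac{2\pi^2\Delta^2}{p^2}.$$
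Theorem VI.1 gives $\pi\Delta\ge(1-o(1))e^H$, and hence $1-g_1\ge(2-o(1))\delta$.

For classical sources the same argument gives $2\pi/e$. For their duals, Lemma IV.1 and (6) give $\pi e/4$. By (8), both of these constants are attained.

*Attaining the constant $2$.* Applying the bound just proved to $W^\perp$ shows that, for every source,
$$H(W)\le H\quad\Longrightarrow\quad1-f_1(W)\ge(2-o(1))e^{-2H}.\tag{15}$$
We will cut the ground state of a harmonic chain and use (15) to certify its entropy.

Let $Q$ be the matrix of the quadratic form $\sum_{j=0}^n(x_j-x_{j+1})^2$ on $\mathbb R^n$, with $x_0=x_{n+1}=0$. Its eigenvalues are $4\sin^2\frac{\pi j}{2(n+1)}$ for $1\le j\le n$. The normalized function $\Phi\propto\exp(-\frac12x^TQ^{1/2}x)$ satisfies
$$\int|\nabla\Phi|^2=\int x^TQx\;\Phi^2=\tfrac12\operatorname{tr}Q^{1/2}\sim\frac{2n}\pi\qquad(n\to\infty).$$
Given $\eta>0$, we can therefore fix $n$ and a smooth, compactly supported, real unit vector $\Phi$ for which both integrals are at most $(1+\eta)2n/\pi$.

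Put $\ell^2=(1+4\eta)e^{2H}/(2\pi)$, so that $\ell\to\infty$ and $\ell/p\to0$. Define $\Psi(x)\propto\Phi(x/\ell)$ on $\mathbb Z_p^n$, using representatives centred at zero. Recall that $1-\operatorname{Re}\langle S_j\rangle=\frac12\|\Psi-S_j\Psi\|^2$ and $1-\cos t\le t^2/2$. By convergence of Riemann sums, the source from Lemma V.1 eventually satisfies
$$1-f_1\le\frac{1+2\eta}{\pi\ell^2}=2\,\frac{1+2\eta}{1+4\eta}\,e^{-2H},$$
$$1-g_1\le(1+2\eta)\frac{4\pi\ell^2}{p^2}=2(1+2\eta)(1+4\eta)\,\delta .$$
The first inequality and (15) force $H(W)>H$. Since $\eta$ is arbitrary, the second proves $c=2$.

Inequality (14) and its sharpness now follow from Proposition III.1, using the source $\bar W$ for sharpness. ∎

**Remark VII.2.** The factor $\pi$ in Theorem VI.1 is optimal, since a smaller one would give $c>2$. Measuring $B$ and applying the classical maximum-entropy bound to $X-\hat X$ gives only $c\ge\pi/e\approx1.16$. The bound suggested by duality, $c=\pi e/4$, is false.

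## VIII. Conclusion and open questions

At nodes of large degree, classical channels and their duals are not the extremes of information combining. Theorem V.2 identifies the true extremes in terms of overlaps and biases for every $q$. Theorem VII.1 gives the extreme for the von Neumann entropy asymptotically, for large prime alphabets and entropies away from the endpoints. In that regime, quantum side information can slow the approach to uniformity by a factor tending to $\pi/e$ relative to the classical worst case, and by no more.

Our results do not decide the conjecture of [4] for two bits. They show that a proof of it cannot extend to arbitrarily many summands. It would be interesting to find the smallest number of summands at which the extension fails. We also leave open whether, for $q=3$ and entropy $\frac12\ln3$, the critical three-state Potts chain gives the smallest check-node exponent.
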